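# CROSS-VALIDATION OF ARBITRARY ESTIMATORS WITH ERRORS-IN-VARIABLES: OPTIMALITY UNDER RANDOM PERTURBATION AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice among $M$ arbitrary bounded regression estimators, trained on $N$ observations, when the regressor is always observed with classical measurement error. We construct a hold-out rule whose integrated squared error, divided by that of the best candidate, tends to one for most draws of a small random perturbation of any smooth distribution with bounded design density and conditional second moment. The error may be ordinary smooth or supersmooth, provided that its characteristic function does not vanish and decays regularly. The result requires $\log M=o(D_N)$ for an explicit dimension $D_N$, and this condition is sharp. For normal errors and finite smoothness, $D_N$ is of order $\sqrt{\log N}$. We also show that some distributions must be excluded. For supersmooth errors and the deconvolution estimator with a smooth flat-top kernel, every method loses a power of $N$ against the better of two bandwidths, along a subsequence, on a residual set of infinitely smooth distributions. For normal errors, the power can be any number below one.

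## 1. Introduction

Cross-validation allows a researcher to compare regression methods without a theory for any of them. Measurement error takes this tool away, because a fitted curve must be evaluated at a regressor that nobody observes. We ask how much of it can be recovered in the model

$$Y=m(X)+U,\qquad E[U|X]=0,\qquad W=X+\epsilon, \tag{1}$$

where only $(Y,W)$ is observed, $X\in\mathbb R$ has an unknown density $f$, and $\epsilon$ is independent of $(Y,X)$ with known density $f_\epsilon$. The loss of a function $\mu$ is its excess prediction error on $\mathcal X=[0,1]$,

$$L(\mu)=\int_{\mathcal X}\{\mu(x)-m(x)\}^2f(x)dx .$$

Write $v^{\rm ft}(t)=\int e^{\mathrm itx}v(x)dx$ and $\varphi=f_\epsilon^{\rm ft}$. The standard estimator from $N$ observations is that of Fan and Truong (1993),

$$\hat m(x;h)=\frac{\sum_{i=1}^N\mathbb K_h\big(\frac{x-W_i}h\big)Y_i}{\sum_{i=1}^N\mathbb K_h\big(\frac{x-W_i}h\big)},\qquad \mathbb K_h(u)=\frac1{2\pi}\int e^{-\mathrm itu}\frac{K^{\rm ft}(t)}{\varphi(t/h)}dt. \tag{2}$$

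Dong, Otsu and Taylor (2023) choose $h$ by estimating the prediction error with a second deconvolution, and they prove that the resulting loss tends to zero. They suggest that the idea should apply to other estimators. They also ask whether it is asymptotically optimal in the sense of Härdle and Marron (1985), meaning that the ratio of the selected loss to the smallest available loss tends to one.

This paper takes up the optimality question for arbitrary bounded estimators and for all errors whose characteristic function is non-vanishing and decays regularly. These include the Laplace, gamma, Cauchy and normal distributions. The answer has three parts.

First, optimality is typical. Take any smooth distribution of $(Y,X)$ with $f$ and $E[Y^2|X]$ bounded. Mix in an arbitrarily small component whose regression function is a slightly rougher random Fourier series. For most draws of the series, a single hold-out rule has loss ratio tending to one. The candidates may be kernel estimators, splines, forests or neural networks, since we assume nothing about their smoothness or stability.

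Second, there is a sharp limit to the number of candidates. The rule succeeds when $\log M=o(D_N)$ for an explicit dimension $D_N$, and there are collections with $\log M\le\alpha D_N$ on which every rule fails, however small $\alpha>0$ is. Under normal errors and finite smoothness, one can therefore choose optimally among $\exp\{o(\sqrt{\log N})\}$ estimators, and in general no more.

Third, "typical" cannot be replaced by "always", even for bandwidths. Suppose that the error is supersmooth and that (2) uses a smooth flat-top kernel, as in the numerical work of Dong, Otsu and Taylor (2023). Then every method loses a factor $N^c$ against the better of two bandwidths, along a subsequence, on a residual set of infinitely smooth distributions. For normal errors, $c$ can be any number below one.

Without measurement error, oracle inequalities for arbitrary candidates are classical (van der Vaart, Dudoit and van der Laan, 2006). With measurement error, the available results concern particular estimators. Delaigle and Hall (2008) tune (2) by SIMEX, and Datta and Zou (2017) correct cross-validation for linear models. Comte and Taupin (2007) obtain adaptive rates for a ratio of projection estimators. Loustau (2012) minimises a deconvolved empirical risk in classification, with a bandwidth that depends on known smoothness. Zheng, Xu and Yang (2026) compare general procedures under covariate perturbations, but their validation covariates are clean.

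The closest work is on linear inverse problems with a known operator. Cavalier *et al.* (2002) obtain asymptotically exact oracle inequalities for families of linear filters in mildly ill-posed problems. Chen, Pereverzyev and Xu (2015) aggregate approximate solutions, up to an additive remainder, by estimating linear functionals adaptively as in Goldenshluger and Pereverzev (2000). Our preliminary Theorem 1 is a version of this strategy. The rule also borrows from Goldenshluger and Lepski (2011) and from the median-of-means tournaments of Lugosi and Mendelson (2020). Bauer and Reiß (2008) analyse a parameter choice rule under a random signal. Our treatment of exceptional sets is inspired by Le Cam's (1953) work on superefficiency and by the information bounds of Russo and Zou (2016). To our knowledge, the remainder-free result for arbitrary candidates, its sharp threshold, and the polynomial lower bound for bandwidth selection are new.

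Section 2 describes the rule and states the three results. Section 3 allows for an unknown error distribution and for correctly measured covariates. The Appendix contains the proofs.

## 2. Methodology

The data consist of a training sample of size $N$ and a validation sample $\{Y_i,W_i\}_{i=1}^n$ with $n\le N$. The candidates $\mu_1,\dots,\mu_M$ are computed from the training sample in any measurable way. Let $L_j=L(\mu_j)$, $g=mf$, $\|v\|^2=\int_{\mathcal X}v^2$, and

$$\rho(T)=\max_{|t|\le T}|\varphi(t)|^{-1}.$$

**Assumption.**

- **(1):** *The two samples are independent and i.i.d. from model (1), and $\varphi$ has no zeros.*
- **(2):** *For a known $B\ge1$, we have $f\le B$, $E[Y^2|X]\le B^2$, and $|\mu_j|\le B$ for all $j$.*

Since $|m|\le B$, truncating a candidate at $\pm B$ can only reduce its loss.

### 2.1. Pairwise Approach

Let $G_T(x)=(2\pi)^{-1}\int_{-T}^Te^{-\mathrm itx}\varphi(t)^{-1}dt$. Each validation observation compares candidates $j$ and $l$ through

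$$S_{jl,i}(T)=\int_{\mathcal X}\big[\{Y_i-\mu_j(x)\}^2-\{Y_i-\mu_l(x)\}^2\big]G_T(x-W_i)dx .$$

This is the second deconvolution of Dong, Otsu and Taylor (2023), with the sinc kernel and auxiliary bandwidth $1/T$. We choose $T$ from the data, separately for each pair.

Fix a confidence parameter $\delta\in(0,1)$ and set

$$\ell_T=\lceil8\log(8M^2T^2/\delta)\rceil,\qquad v_T=\rho(T)\sqrt{\ell_T/n},\qquad\mathcal T=\{T\in\mathbb N:v_T\le1\}.$$

We take $n$ large enough that $\mathcal T$ is not empty. For $T\in\mathcal T$, form $\ell_T$ disjoint groups of $\lfloor n/\ell_T\rfloor$ validation observations. Let $\hat\Delta_{jl}(T)$ be a median of the group means of $S_{jl,i}(T)$, and define

$$e_{jl}(T)=16B^{3/2}\|\mu_j-\mu_l\|v_T, \tag{3}$$

$$\Gamma_{jl}(T)=\max_{T'\in\mathcal T,\,T'\ge T}\big\{|\hat\Delta_{jl}(T')-\hat\Delta_{jl}(T)|-e_{jl}(T')-e_{jl}(T)\big\}_+ .$$

Let $\hat\Delta_{jl}$ be the value of $\hat\Delta_{jl}(T)$ at a minimiser of $\Gamma_{jl}(T)+2e_{jl}(T)$ over $\mathcal T$. We select

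$$\hat\jmath\in\operatorname*{argmin}_{j}\ \max_l\hat\Delta_{jl}. \tag{4}$$

The rule depends on the model only through $\varphi$ and $B$. Its basic guarantee involves the spectral tail $A(T)^2=\int_{|t|>T}(|f^{\rm ft}|^2+|g^{\rm ft}|^2)dt$.

**Theorem 1.** *Suppose that Assumptions (1) and (2) hold and $f\ge f_{\min}>0$ on $\mathcal X$. With probability at least $1-\delta$, for all $\eta\in(0,1]$,*

$$L_{\hat\jmath}\le(1+\eta)\min_jL_j+\frac C\eta\min_{T\in\mathcal T}\{A(T)^2+v_T^2\},$$

*where $C$ depends only on $B$ and $f_{\min}$.*

Theorem 1 does not by itself give asymptotic optimality. For supersmooth errors and finite smoothness, its remainder is typically of the same order as the loss of a good estimator.

### 2.2. Asymptotic Optimality

The remainder comes from frequencies that the validation sample cannot see. These frequencies affect a comparison only if the candidates are correlated with them. The candidates, however, were themselves computed from noisy data, so such a correlation should arise only by luck. We now make this precise.

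Let

$$q(x)=\frac{s_0(x)+s_0(x-\pi)}{4\pi},\qquad s_0(x)=\Big\{\frac{\sin(x/2)}{x/2}\Big\}^2 .$$

This is a density with $q\le1$, $q(x)\asymp(1+x^2)^{-1}$, and $q^{\rm ft}$ supported on $[-1,1]$. Let $\xi_1,\xi_2,\dots$ be i.i.d. on $[-1,1]$ with mean zero and positive variance, and put

$$a_\xi(x)=\sum_{k\ge1}\theta_k\xi_k\cos(\pi kx).$$

Under $Q_\xi$, let $X$ have density $q$ and let $Y=\pm1$ have conditional mean $a_\xi(X)$. Given a distribution $P_0$ of $(Y,X)$ and any fixed $\lambda\in(0,1]$, define

$$P_\xi=(1-\lambda)P_0+\lambda Q_\xi. \tag{5}$$

Every $P_\xi$ is within total variation distance $\lambda$ of $P_0$. Write $f_0$, $g_0$ and $A_0$ for the quantities attached to $P_0$, and let

$$R_k=\sum_{i\ge k}\theta_i^2,\qquad d_k=1/\log(\theta_k/\theta_{k+1}).$$

**Assumption.**

- **(3):** *On $|t|\ge1$, $\varphi$ is continuously differentiable and $|\varphi(t)|+|\varphi'(t)|\le C/\rho(|t|-1)$.*
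- **(4):** *$\theta_k>0$ and $\sum_k\theta_k\le1/2$. The sequence $d_k$ is positive and nondecreasing, $d_k/\log k$ eventually increases to infinity, and $R_k=O(d_k\theta_k^2)$.*
- **(5):** *$P_0$ satisfies the bounds in Assumption (2), $f_0$ is continuous, and $A_0(\pi k)^2=o(R_k)$.*

Assumption (3) is the regular decay condition. It holds for Laplace, gamma and all symmetric stable errors. Assumption (4) holds for $\theta_k\propto k^{-p-1/2}$ with $p>1/2$, and for $\theta_k\propto\exp(-k^r)$ with $0<r<1$. Assumption (5) asks the perturbation to be slightly rougher than $P_0$. If $f_0$ and $g_0$ belong to the Sobolev space of order $p>1/2$, it holds with $\theta_k\propto k^{-p-1/2}$. In that case $A(T)=O(T^{-p})$ under every $P_\xi$, so the perturbation preserves the usual bias bound for smoothness $p$.

Define

$$\sigma_k=\rho(\pi k+1),\qquad\kappa(N)=\min\{k\ge1:N\theta_k^2\le\sigma_k^2\},\qquad D_N=d_{\kappa(N)}.$$

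Thus $\kappa(N)$ indexes the first coefficient that is lost in the noise, and $D_N$ counts the coefficients of comparable size. Below, $n$, $M$ and $\delta$ may depend on $N$.

**Theorem 2.** *Suppose that Assumptions (1)-(5) hold and the data are generated from $P_\xi$.*

*(i) Suppose that*

$$\frac Nn\log\frac{M\kappa(N)}\delta=o(D_N). \tag{6}$$

*For every $\eta>0$ there is $c>0$ such that, for all large $N$ and any $M$ estimators, the rule (4) satisfies*

$$P_\xi\Big\{L_{\hat\jmath}>(1+\eta)\min_jL_j\Big\}\le\delta+e^{-cD_N}$$

*for all $\xi$ outside a set of probability at most $e^{-cD_N}$.*

*(ii) Let the $\xi_k$ be random signs. For every $\alpha>0$ there are $c>0$ and collections of $M\le e^{\alpha D_N}$ estimators such that, for all large $N$, every selection rule $\tilde\jmath$ based on the two samples satisfies*

$$L_{\tilde\jmath}\ge(1+c)\min_jL_j$$

*with probability at least $1/2$ under the joint distribution of $\xi$ and the data.*

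The estimators in (i) and the rules in (ii) may use $P_0$, $\lambda$ and $(\theta_k)$, but not $\xi$. The exceptional set in (i) depends on the estimators.

If $\delta\to0$, part (i) gives

$$L_{\hat\jmath}\big/\min_jL_j\xrightarrow{p}1$$

under the joint distribution. If also $D_N/\log N\to\infty$, the Borel-Cantelli lemma gives this convergence under $P_\xi$ for almost every fixed $\xi$.

Whenever $\log M=o(D_N)$, condition (6) can be met with $\delta\to0$ and $n/N\to0$. Hence the threshold is sharp, and only a vanishing share of the data is needed for validation. The benchmark is the best candidate fitted to the training sample, and we make no claim about refitting. The order of $D_N$ in the leading cases is as follows.

| | Ordinary smooth, $\rho(t)\asymp t^\beta$ | Supersmooth, $\log\rho(t)\asymp t^\gamma$ |
|---|---|---|
| $\theta_k\propto k^{-p-1/2}$ | $N^{1/(2p+2\beta+1)}$ | $(\log N)^{1/\gamma}$ |
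| $\theta_k\propto\exp(-k^r)$ | $(\log N)^{(1-r)/r}$ | $(\log N)^{(1-r)/\max(r,\gamma)}$ |

The choices $\delta=1/\log N$ and $n\asymp N/\log\log N$ satisfy (6) in all four cases when $M$ is bounded by a power of $\log N$.

### 2.3. Exceptional Distributions

One might hope that no exceptional set is needed when the candidates are ordinary kernel estimators. For supersmooth errors this is false.

**Assumption.**

- **(6):** *$t^{-\gamma}\log\rho(t)$ has a finite positive limit for some $\gamma>0$.*
- **(7):** *$K^{\rm ft}$ is even and infinitely differentiable. For some $\tau\in(0,1)$, it equals one on $[0,\tau]$, decreases strictly on $[\tau,1]$, and vanishes on $[1,\infty)$.*

Assumption (7) covers the flat-top kernel of McMurry and Politis (2004). Let $\mathcal P$ be the set of distributions with $Y=\pm1$ and $f=qF$, where $m$ and $F$ have bounded derivatives of all orders, $|m|\le1/2$, and $1/2\le F\le2$. Give $\mathcal P$ the topology of uniform convergence of $m$, $F$ and each of their derivatives. It is completely metrisable, so a residual subset (one containing a countable intersection of dense open sets) is dense.

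**Theorem 3.** *Under Assumptions (1), (3), (6) and (7), there are $c>0$ and deterministic bandwidths $h_{1,N},h_{2,N}\asymp(\log N)^{-1/\gamma}$ with the following property. For every sequence of estimators $\tilde m_N$ based on the two samples, the distributions $P\in\mathcal P$ for which*

$$\limsup_{N\to\infty}P\Big\{L(\tilde m_N)>N^c\min_{i=1,2}L\big(\hat m(\cdot;h_{i,N})\big)\Big\}\ge\frac12 \tag{7}$$

*form a residual set. If $\epsilon$ is normal, this holds for every $c\in(0,1)$, with bandwidths depending on $c$.*

The estimator $\tilde m_N$ may be (2) with any data-driven bandwidth. Thus, for these kernels and errors, no selector whose search region contains the two bandwidths is optimal at every smooth distribution, even up to logarithmic factors. Both bandwidths satisfy $\rho(1/h)\le N^{1/5}$, which is within the range allowed by Dong, Otsu and Taylor (2023). Theorem 3 says nothing about kernels of finite order.

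## 3. Generalizations

### 3.1. Unknown Measurement Error

Suppose that $\varphi$ is unknown, but we observe $n'$ independent copies of $\epsilon$ that are independent of both samples. Replace $\varphi$ throughout Section 2.1 by their empirical characteristic function $\hat\varphi$, and replace $16$ by $19$ in (3). The candidates may also use the auxiliary sample.

**Theorem 4.** *If $E[\epsilon^2]<\infty$, $n'\ge4n$ and $\delta\to0$, then Theorem 2(i) holds for the modified rule.*

### 3.2. Multivariate Regression

Let $Z$ be a correctly measured covariate with values in any measurable space, and let $\epsilon$ be independent of $(Y,X,Z)$. The regression function and the candidates now depend on $(x,z)$, and $f$ is the conditional density of $X$ given $Z$. The integrals defining $L$, $\|\cdot\|^2$ and $A^2$ are averaged over $Z$. The bounds on $f$ and on the conditional second moment hold given $Z$, and continuity of $f_0$ refers to $x$ only. Under $Q_\xi$, $Z$ has the same distribution as under $P_0$ and is independent of $(Y,X)$.

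In $S_{jl,i}$, evaluate the candidates at $(x,Z_i)$. In (3), replace $\|\mu_j-\mu_l\|$ by $\hat s_{jl}$, where

$$\hat s_{jl}^2=\frac1n\sum_{i=1}^n\int_{\mathcal X}(\mu_j-\mu_l)^2(x,Z_i)dx+\frac{B^2\ell_1}n .$$

**Theorem 5.** *With these changes, Theorems 1, 2 and 4 remain valid.*

No smoothness in $z$ is required, and the dimension of $Z$ does not enter (6).

## Appendix A. Mathematical proofs

We prove Theorems 1, 2 and 4 in the setting of Section 3.2, which also proves Theorem 5. For Section 2, take $Z$ constant and $\hat s_{jl}=\|\mu_j-\mu_l\|$. Constants $c$ and $C$ may change from line to line.

The spectrum of a function is the support of its Fourier transform, and a function is band-limited if its spectrum is compact. Write $\|v\|_2^2=E\int_{\mathbb R}v(x,Z)^2dx$. Let $H_T$ be the orthogonal projection, in $x$, onto frequencies $|t|>T$. For a pair of candidates, put $u=\mu_j-\mu_l$ and

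$$\beta_{jl}(T)=E\int_{\mathcal X}u\,\{2H_Tg-(\mu_j+\mu_l)H_Tf\}dx, \tag{8}$$

where the expectation is over $Z$ only.

### A.1. Proof of Theorem 1

By the Cauchy-Schwarz inequality, $|\beta_{jl}(T')|\le C\|u\|A(T)$ for all $T'\ge T$. Also, $\|u\|^2\le2(L_j+L_l)/f_{\min}$. Let $r_n=\min_{T\in\mathcal T}\{A(T)^2+v_T^2\}$. On the event of Lemma 1,

$$|\hat\Delta_{jl}-(L_j-L_l)|\le C(\|u\|\sqrt{r_n}+r_n)\le\frac\eta8(L_j+L_l)+\frac{Cr_n}\eta .$$

The conclusion follows from Lemma 2. □

### A.2. Proof of Theorem 2

Since $d_k$ is nondecreasing and unbounded, Assumption (4) gives

$$\theta_{k+i}\ge\theta_ke^{-i/d_k},\qquad\theta_{k-i}\ge\theta_ke^{i/d_k},\qquad\frac{d_k\theta_k^2}2\le R_k\le Cd_k\theta_k^2. \tag{9}$$

Moreover, $\theta_{k-1}/\theta_k\to1$ and $R_{k-1}/R_k\to1$.

Let $\psi_k(x)=q(x)\cos(\pi kx)$. The spectra $\pm\pi k+[-1,1]$ are disjoint, so the $\psi_k$ are orthogonal on $\mathbb R$, with $\|\psi_k\|_2^2=\|q\|_2^2/2\le1$. Under $P_\xi$, Assumption (2) holds and

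$$f=(1-\lambda)f_0+\lambda q,\qquad g=(1-\lambda)g_0+\lambda\sum_k\theta_k\xi_k\psi_k. \tag{10}$$

In particular, $f$ does not depend on $\xi$ and is bounded away from zero on $\mathcal X$.

**Part (i).** *Step 1: the cut-off.* By (6), we can choose $\Lambda\to\infty$ so slowly that $\Lambda(N/n)\log(M\kappa(N)/\delta)=o(D_N)$. Put

$$\kappa=\kappa(\Lambda N),\qquad d=d_\kappa\ge D_N,\qquad R=R_\kappa,\qquad T=\lfloor\pi(\kappa-1)\rfloor+1 .$$

Then $\kappa\to\infty$. The monotonicity of $d_k$ and $d_k/\log k$ gives $\Lambda(N/n)\ell_T=o(d)$. By the minimality of $\kappa$,

$$v_T^2\le\sigma_{\kappa-1}^2\ell_T/n\le\Lambda N\theta_{\kappa-1}^2\ell_T/n=o(R). \tag{11}$$

In particular, $T\in\mathcal T$ for large $N$.

*Step 2: the candidates are nearly uncorrelated with the coefficients beyond $\kappa$.* Fix a small $\nu>0$. For each pair of candidates, let $u_k=E\int_{\mathcal X}u\psi_k\,dx$. Bessel's inequality gives $\sum_ku_k^2\le\|u\|^2$. For each $j$, expand

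$$w_j(x)=\frac{E[(\mu_jf-(1-\lambda)g_0)(x,Z)]}{\lambda q(x)}$$

in the functions $\cos(\pi kx)$ on $[0,1]$. Let $w_{jk}$ be the $k$th coefficient, truncated to $[-\theta_k,\theta_k]$. The numbers $u_k$ and $w_{jk}$ depend on $\xi$ only through the training sample.

Let $\mathcal E$ be the event that, for all pairs and all $j$,

$$\sup_{k_0>\kappa}\Big|\sum_{k\ge k_0}\theta_k\xi_ku_k\Big|\le\nu\|u\|\sqrt R,\qquad\sum_{k>\kappa}(w_{jk}-\theta_k\xi_k)^2\ge\frac{Var(\xi_1)}2R_{\kappa+1}. \tag{12}$$

Suppose first that the training sample is generated with all $\xi_k$, $k>\kappa$, replaced by zero. The candidates are then independent of these coefficients, and we may condition on them.

In the first sum, the terms are independent, centred, and bounded by $\theta_k|u_k|$, with $\sum_{k>\kappa}\theta_k^2u_k^2\le\theta_\kappa^2\|u\|^2$. By the maximal form of Hoeffding's inequality and (9), the first bound fails with probability at most $2\exp\{-\nu^2R/(2\theta_\kappa^2)\}\le2e^{-\nu^2d/4}$.

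In the second sum, the terms are independent, lie in $[0,4\theta_k^2]$, and have means at least $\theta_k^2Var(\xi_1)$. Since $\sum_{k>\kappa}\theta_k^4\le\theta_\kappa^2R_{\kappa+1}$, Hoeffding's inequality shows that the second bound fails with probability at most $e^{-cd}$.

Under the modified sampling, $\mathcal E^c$ therefore has probability at most $3M^2e^{-c_\nu d}$ for some $c_\nu>0$. To return to the true sampling, note that $N\sigma_\kappa^{-2}R\le R/(\Lambda\theta_\kappa^2)\le Cd/\Lambda$. Lemma 4 and $\log M=o(d)$ give, for large $N$,

$$E_\xi[P_\xi(\mathcal E^c)]\le e^{Cd/\Lambda}(3M^2e^{-c_\nu d})^{1/2}\le e^{-c_\nu d/3}.$$

By Markov's inequality, $P_\xi(\mathcal E^c)\le e^{-c_\nu d/6}$ outside a set of $\xi$ of probability at most $e^{-c_\nu d/6}$.

*Step 3: every loss is at least of order $R$.* By Jensen's inequality over $Z$ and Bessel's inequality, on $\mathcal E$,

$$L_j=E\int_{\mathcal X}\frac{(\mu_jf-g)^2}f\ge\frac{\lambda^2}B\int_{\mathcal X}q^2(w_j-a_\xi)^2\ge c\sum_{k>\kappa}(w_{jk}-\theta_k\xi_k)^2\ge cR. \tag{13}$$

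The truncation of $w_{jk}$ only decreases the sum. The constant does not depend on $\nu$.

*Step 4: the bias is small.* Let $T'\ge T$ and insert (10) in (8). We have $H_{T'}q=0$. The terms in $f_0$ and $g_0$ contribute at most $C\|u\|A_0(\pi(\kappa-1))=o(\sqrt R)\|u\|$.

Next, $H_{T'}\psi_k=0$ for $k\le\kappa-2$. The indices $\kappa-1$ and $\kappa$, together with the at most one index whose spectrum is split by $T'$, contribute at most $6\theta_{\kappa-1}\|u\|=o(\sqrt R)\|u\|$. What remains is $2\lambda$ times one of the tail sums in (12). Hence, on $\mathcal E$,

$$\sup_{T'\ge T}|\beta_{jl}(T')|\le\{2\nu+o(1)\}\|u\|\sqrt R. \tag{14}$$

*Step 5: conclusion.* Combine Lemma 1 with (11), (13), (14) and $\|u\|^2\le C(L_j+L_l)$. On $\mathcal E$, with conditional probability at least $1-\delta$, all pairs satisfy

$$|\hat\Delta_{jl}-(L_j-L_l)|\le\{C\nu+o(1)\}(L_j+L_l).$$

Here $C$ does not depend on $\nu$, and the $o(1)$ term depends on neither $\xi$ nor the candidates. Take $\nu$ small and apply Lemma 2.

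**Part (ii).** We may assume $\alpha\le1$. Now let $\kappa=\kappa(N)$, $D=D_N$ and $J=\lfloor\alpha D\rfloor$. For a large constant $\Lambda$, let $\mathcal I$ be the block of $J$ consecutive indices starting at $\kappa+\lceil\Lambda D\rceil$. By (9) and $(k-\kappa)\theta_k^2\le R_\kappa$,

$$e^{-2(\Lambda+1)}\theta_\kappa^2\le\theta_k^2\le C\theta_\kappa^2/\Lambda,\qquad k\in\mathcal I. \tag{15}$$

*Step 1: the candidates.* For $k<\kappa$, the variable $Y\int\psi_k(x)G_{\pi k+1}(x-W)dx$ has mean

$$(1-\lambda)E\int\psi_kg_0\,dx+\lambda\theta_k\xi_k\|\psi_k\|_2^2 .$$

Its variance is at most $B^3\sigma_k^2$, as in the proof of Lemma 1. Estimate the sign $\xi_k$ from each of three disjoint thirds of the training sample, and let $\zeta_k$ be the majority vote. By Chebyshev's inequality and $\sigma_k^2\le\sigma_{\kappa-1}^2\le N\theta_{\kappa-1}^2$,

$$P_\xi(\zeta_k\ne\xi_k)\le C\{\sigma_k^2/(N\theta_k^2)\}^2\le C\theta_\kappa^4/\theta_k^4 .$$

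Set $\zeta_k=0$ for $k\ge\kappa$ outside $\mathcal I$, and let $(\zeta_k)_{k\in\mathcal I}$ range over all sign vectors. This gives $2^J\le e^{\alpha D}$ candidates

$$\mu_\zeta=\{(1-\lambda)g_0+\lambda qa_\zeta\}/f,$$

each bounded by $B$. Their losses are

$$L(\mu_\zeta)=\int_0^1\omega\,(b+b_\zeta)^2dx,\qquad\omega(x)=\lambda^2q(x)^2E[1/f(x|Z)].$$

Here $b$ and $b_\zeta$ are the sums of $\theta_k(\zeta_k-\xi_k)\cos(\pi kx)$ over $k\notin\mathcal I$ and $k\in\mathcal I$, respectively. The weight $\omega$ is continuous and positive. The function $b$ is common to all candidates, and (9) gives

$$E\|b\|^2\le C\sum_{k<\kappa}\theta_\kappa^4/\theta_k^2+R_\kappa\le CD\theta_\kappa^2 .$$

One candidate has $b_\zeta=0$. Thus, with probability at least $3/4$,

$$\|b\|^2\le CD\theta_\kappa^2\quad\text{and}\quad\min_\zeta L(\mu_\zeta)\le\int_0^1\omega b^2\le CD\theta_\kappa^2. \tag{16}$$

*Step 2: the selected signs.* Let $\tilde\zeta$ be the vector chosen by any rule. If the data were generated with $\xi_k$, $k\in\mathcal I$, replaced by zero, then $\tilde\zeta$ would have fewer than $J/4$ wrong signs on $\mathcal I$ with probability at most $e^{-J/8}$. By Lemma 4, (15) and $N\theta_\kappa^2\le\sigma_\kappa^2$, the true probability is at most $\exp(CJ/\Lambda-J/16)$. Fix $\Lambda$ so that this tends to zero. Then (15) gives $\int_0^1\omega b_{\tilde\zeta}^2\ge cD\theta_\kappa^2$ with probability tending to one.

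*Step 3: the cross term.* Given $\nu\in(0,1)$, approximate $\omega$ uniformly on $[0,1]$ to within $\nu$ by a cosine polynomial $\omega_\nu$ of degree $J_\nu$. If $k\in\mathcal I$ is at distance more than $J_\nu$ from the complement of $\mathcal I$, then $\omega_\nu\cos(\pi k\cdot)$ is orthogonal to $b$. There are at most $2J_\nu$ other indices in $\mathcal I$. On the event (16), uniformly in $\zeta$,

$$\Big|\int_0^1\omega bb_\zeta\Big|\le\nu\|b\|\|b_\zeta\|+C\|b\|\sqrt{J_\nu}\,\theta_\kappa\le C\big(\nu+\sqrt{J_\nu/D}\big)D\theta_\kappa^2 .$$

Take $\nu$ small. With probability at least $3/4-o(1)$, both (16) and $L(\mu_{\tilde\zeta})\ge\int_0^1\omega b^2+cD\theta_\kappa^2$ hold. This proves (ii). □

### A.3. Proof of Theorem 3

Write $K_h=h^{-1}K(\cdot/h)$.

*Step 1: reduction to two distributions.* Let $\mathcal U_k$ be the set of $P\in\mathcal P$ for which the probability in (7) exceeds $1/2-1/k$ for some $N\ge k$. If $P'\to P$ in $\mathcal P$, the sample distributions converge in total variation for fixed $N$, and the loss of each fixed function converges in $[0,\infty]$. By Fatou's lemma, $\mathcal U_k$ is open. It suffices to prove that it is dense.

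Shrinking $(m,F)$ towards $(0,1)$ and convolving with $K_h$ shows that band-limited pairs whose bounds hold with a strict margin are dense in $\mathcal P$. Fix such a pair $(m_0,F_0)$ and let $f_0=qF_0$.

We shall choose $h_1=1/T$ and $h_2>h_1$, independently of this pair, with $T\asymp(\log N)^{1/\gamma}$ and $\rho(T)\le N^{1/5}$. We shall then construct $P_1,P_2\in\mathcal P$ that converge to $(m_0,F_0)$ as $N\to\infty$. They have a common design density $f$ and regression functions $m_i=g_i/f$, and they satisfy:

- (a) the total variation distance between their distributions of $2N$ observations tends to zero;
- (b) on $\mathcal X$, $K_{h_i}*f$ is bounded away from zero and $|K_{h_i}*g_i/K_{h_i}*f-m_i|\le N^{-1/2}$, for $i=1,2$;
- (c) $\|m_1-m_2\|^2\ge N^{c'}\rho(T)^2/N$ for some $c'>c$.

These properties give density. Indeed, by Fourier inversion, the numerator and denominator of (2), divided by $Nh_i$, differ from $K_{h_i}*g_i$ and $K_{h_i}*f$ by at most $CT\rho(T)/\sqrt N$ in expected supremum norm. By (b), under $P_i$,

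$$L(\hat m(\cdot;h_i))=O_p\big(T^2\rho(T)^2/N\big).$$

The events $\{\|\tilde m_N-m_i\|<\|m_1-m_2\|/2\}$, $i=1,2$, are disjoint. By (a), for one value of $i$ the event has $P_i$-probability at most $1/2+o(1)$. By (c), that $P_i$ belongs to $\mathcal U_k$ for large $N$.

*Step 2: normal errors.* Let $\nu=(1-c)/5$, $\rho(T)=N^\nu$, $h_2=3/(\tau T)$, and $v(x)=\cos(2\tau Tx/3)$. Let $J=\lceil\log N/\sqrt{\log\log N}\rceil$. With $p_j$ the orthonormal Legendre polynomials on $[3,5]$, put

$$V(x)=\sum_{j<J}p_j(0)p_j(x)1_{[3,5]}(x).$$

Then $\int|V|\le C^J=N^{o(1)}$, and $\int Vp=p(0)$ for every polynomial $p$ of degree below $J$. Take a smooth $\chi$ that is supported in $(-1,2)$ and equals one on $\mathcal X$, and set

$$w=\chi vf_0-V*(\chi vf_0).$$

This function is supported in $[-1,7]$ and equals $vf_0$ on $\mathcal X$. Each of its derivatives is bounded by $N^{o(1)}$.

For the normal density, orthogonality of the Hermite polynomials gives $\int|f_\epsilon^{(J)}|\le C^J\sqrt{J!}$. Taylor's formula then yields, for large $N$,

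$$\int|w*f_\epsilon|\le C\int|f_\epsilon-V*f_\epsilon|\le C\,\frac{5^J}{J!}\int|V|\int|f_\epsilon^{(J)}|\le\frac{C^J}{\sqrt{J!}}\le N^{-3}. \tag{17}$$

Define $f=f_0$, $m_1=m_0+N^{-\nu}v$ and $m_2=m_1-N^{-\nu}w/f_0$. Both distributions converge to the base pair, and (17) gives (a).

For large $N$, $K_{h_1}$ reproduces $g_1$ and $f$, so the first bias is zero. Also, $m_2=m_0$ on $\mathcal X$, $K_{h_2}*f=f$, and $K_{h_2}*g_2=m_0f_0-N^{-\nu}K_{h_2}*w$. By (17), $|w^{\rm ft}|\le\rho(T)N^{-3}$ on $[-T,T]$, so $|K_{h_2}*w|\le T\rho(T)N^{-3}$. This gives (b).

Finally, $\|m_1-m_2\|^2\asymp N^{-2\nu}$, so (c) holds for any $c'\in(c,1-4\nu)$.

*Step 3: general supersmooth errors.* Here we perturb the design so that the leading bias at $h_1$ lies entirely at frequencies that the data cannot detect.

Let $\rho(T)=N^{1/10}$ and $h_2=2/(\tau T)$. Choose an even integer $I$ such that $s=(1-\tau)/I<\tau^2/4$, and put

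$$t_l=\{\tau+(l-\tfrac12)s\}T,\qquad\mathcal K_lv=e^{-\mathrm it_lx}K_{h_1}*(e^{\mathrm it_lx}v).$$

Consider these operators on Schwartz functions with spectrum in a fixed compact set. For large $T$, $\mathcal K_{-1}$ and $\mathcal K_0$ are the identity, while $\mathcal K_{I+1}=\mathcal K_{I+2}=0$. The Fourier multiplier of $\mathcal K_l$ converges, with all derivatives, to the constant $K^{\rm ft}(t_l/T)$. These constants decrease strictly over $0\le l\le I+1$. Hence $\mathcal K_l-\mathcal K_{l+1}$ is invertible for $0\le l\le I$, with bounds in the Schwartz seminorms that are uniform in $T$.

Let $\mu=m_0+b\cos(sTx)$, where $b\in[b_T,2b_T]$ and $b_T=T^{-\log T}$. For $u=\mathrm{Re}\sum_{l=0}^{I+1}u_le^{\mathrm it_lx}$, with $u_l=0$ for other indices, direct multiplication gives

$$K_{h_1}*(\mu u)-\mu\,K_{h_1}*u=\mathrm{Re}\sum_{l=-1}^{I+2}w_le^{\mathrm it_lx}, \tag{18}$$

where

$$w_l=\mathcal K_l(m_0u_l)-m_0\mathcal K_lu_l+\frac b2\big\{(\mathcal K_l-\mathcal K_{l-1})u_{l-1}+(\mathcal K_l-\mathcal K_{l+1})u_{l+1}\big\}.$$

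Fix a real band-limited Schwartz function $u_0$ that is positive on $\mathcal X$. For $l=0,\dots,I$ in turn, solve $w_l=0$ for $u_{l+1}$. The resulting functions have spectra in a fixed compact set. Each of their Schwartz seminorms is at most $Cb_T^{-I-1}=N^{o(1)}$. Since $w_{-1}=w_{I+2}=0$, the right side of (18) reduces to

$$w=-\frac b2\,\mathrm{Re}\big(e^{\mathrm it_{I+1}x}\mathcal K_Iu_I\big),$$

whose spectrum lies in $|t|\ge(1+s/4)T+1$ for large $T$.

We next choose $b$ so that $w$ is not too small. The function $w/b$ is a polynomial in $1/b$ of degree at most $I$. Its constant term is obtained by deleting the terms in $m_0$ from the recursion. Since $I$ is even, the corresponding $\mathcal K_Iu_I$ converges to a positive multiple of $u_0$. The constant term therefore has $\|\cdot\|$-norm bounded away from zero.

Lagrange interpolation at $I+1$ equally spaced values of $1/b$ in $[1/(2b_T),1/b_T]$ expresses the constant term as a linear combination of the values of $w/b$, with weights depending only on $I$. Hence, for one of these values, $\|w\|\ge b_T/C=N^{-o(1)}$.

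Choose $\nu\in(0,1)$ with $1+\nu<(1+s/4)^\gamma$, let $\alpha=N^{-1/2+(1+\nu)/10}$, and define

$$f=f_0+\alpha u,\qquad m_1=\mu+\alpha w/f,\qquad m_2=\mu .$$

We have $\int u=0$. The derivatives of $1/q$ grow at most polynomially, and $b_TT^j\to0$ for every $j$. Thus both distributions belong to $\mathcal P$ for large $N$ and converge to the base pair.

By Lemma 3 and Assumption (6), $N$ times their one-observation $\chi^2$ divergence is at most

$$\frac{N^{1+o(1)}\alpha^2}{\rho((1+s/4)T)^2}=N^{\{1+\nu-(1+s/4)^\gamma\}/5+o(1)}\to0 .$$

This gives (a).

Since $s<\tau^2/4$, both kernels reproduce $f_0$ and $\mu f_0$, while $K_{h_2}$ annihilates $u$ and $\mu u$. The bias at $h_2$ under $P_2$ is therefore zero. Under $P_1$, (18) and $K_{h_1}*w=0$ give $K_{h_1}*g_1=\mu K_{h_1}*f+\alpha w$. On $\mathcal X$, the bias at $h_1$ is thus bounded by

$$\alpha|w|\,\Big|\frac1{K_{h_1}*f}-\frac1f\Big|\le\alpha^2N^{o(1)}\le N^{-1/2}.$$

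This gives (b).

Finally, $\|m_1-m_2\|^2\ge\alpha^2N^{-o(1)}=N^{\nu/5-o(1)}\rho(T)^2/N$. So (c) holds with $c=\nu/7$ and $c'=\nu/6$. □

### A.4. Proof of Theorem 4

For $j\ge1$, let $V_j=\sup_{j-1\le|t|\le j}|\hat\varphi(t)-\varphi(t)|$. Bounding the supremum by the value at $j$ plus the integral of the absolute derivative gives $E[V_j]\le(1+\sqrt{E[\epsilon^2]})/\sqrt{n'}$. This is at most $\sqrt{\ell_j/n}/4$ once $\delta$ is small.

Changing one observation changes $V_j$ by at most $2/n'$. The bounded differences inequality and $n'\ge4n$ give $P(V_j>\sqrt{\ell_j/n}/2)\le e^{-\ell_j/8}$. Hence, with probability at least $1-\delta/4$,

$$\sup_{|t|\le T}|\hat\varphi(t)-\varphi(t)|\le\tfrac12\sqrt{\ell_T/n}\qquad\text{for all }T\in\mathbb N. \tag{19}$$

Condition on an auxiliary sample satisfying (19), and let $\hat v_T$ be $v_T$ computed from $\hat\varphi$. The variance bound in Lemma 1 holds with $\hat\varphi$ in place of $\varphi$. In the mean of $S_{jl,i}(T)$, the transforms of $f$ and $g$ on $[-T,T]$ are now multiplied by $\varphi/\hat\varphi$, which differs from one by at most $\hat v_T/2$.

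Since $\|f\|_2\le B^{1/2}$ and $\|g\|_2\le B^{3/2}$, the mean changes by at most $2B^{3/2}\|u\|\hat v_T$. On the event (20) below, this is at most $3B^{3/2}\hat s_{jl}\hat v_T$, which is absorbed by the constant $19$. Thus Lemma 1 holds with $\hat v_T$, and the total failure probability remains below $\delta$.

For the cut-off $T$ in (11), we have $v_T\to0$, so (19) gives $\hat v_T\le2v_T\le1$. The distribution of the auxiliary sample does not depend on $\xi$, so Step 2 of the proof of Theorem 2(i) is unaffected. The remaining steps apply unchanged. □

### A.5. Lemmas

**Lemma 1.** *Under Assumptions (1) and (2), conditionally on the training sample, with probability at least $1-\delta/2$, all $j$, $l$ and $T\in\mathcal T$ satisfy*

$$|\hat\Delta_{jl}-(L_j-L_l)|\le3\max_{T'\in\mathcal T,\,T'\ge T}|\beta_{jl}(T')|+C(\|u\|v_T+v_T^2),$$

*where $C$ depends only on $B$.*

*Proof.* The conditional means of $G_T(x-W)$ and $YG_T(x-W)$ given $Z$ are $f-H_Tf$ and $g-H_Tg$. Since

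$$S_{jl,i}(T)=\int_{\mathcal X}u\,(\mu_j+\mu_l-2Y_i)\,G_T(x-W_i)dx,$$

its mean is $L_j-L_l+\beta_{jl}(T)$.

Convolution with $G_T$ has norm $\rho(T)$ on $L^2(\mathbb R)$. The conditional density of $W$ given $Z$ is at most $B$, and $E[Y^2|W,Z]\le B^2$. It follows that $\{E[S_{jl,i}(T)^2]\}^{1/2}\le4B^{3/2}\rho(T)\|u\|$.

Each group has at least $n/(2\ell_T)$ members. By Chebyshev's inequality, its mean deviates from its expectation by more than $8\sqrt2B^{3/2}\|u\|v_T$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\ell_T/8}$. Summed over $j$, $l$ and $T$, these probabilities total at most $\delta/4$.

The variables $\int_{\mathcal X}u^2(x,Z_i)dx$ lie in $[0,4B^2]$ and have mean $\|u\|^2$. By Bernstein's inequality, their average is within $\|u\|^2/2+2B^2\ell_1/(3n)$ of this mean, except with probability $2e^{-\ell_1/8}$. Thus, with probability at least $1-\delta/4$, all pairs satisfy

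$$\|u\|^2/2\le\hat s_{jl}^2\le2\|u\|^2+2B^2\ell_1/n. \tag{20}$$

Work on the intersection of these events and drop the subscripts. Let $\Delta=L_j-L_l$, let $\bar\beta$ be the maximum in the statement, and let $\hat T$ be the chosen cut-off. For $T'\ge T$ in $\mathcal T$, we have $|\hat\Delta(T')-\Delta|\le\bar\beta+e(T')$. Hence $\Gamma(T)\le2\bar\beta$, and

$$\Gamma(\hat T)+2e(\hat T)\le2\bar\beta+2e(T).$$

If $\hat T>T$, then $|\hat\Delta-\Delta|\le\bar\beta+e(\hat T)\le2\bar\beta+e(T)$. If $\hat T\le T$, then

$$|\hat\Delta-\Delta|\le\Gamma(\hat T)+e(\hat T)+e(T)+|\hat\Delta(T)-\Delta|\le3\bar\beta+4e(T).$$

Finally, (20) gives $e(T)\le C(\|u\|v_T+v_T^2)$. □

**Lemma 2.** *If $|\hat\Delta_{jl}-(L_j-L_l)|\le\eta(L_j+L_l)+r$ for all $j,l$, where $0\le\eta<1$, then*

$$(1-\eta)L_{\hat\jmath}\le(1+3\eta)\min_jL_j+2r .$$

*Proof.* Let $j^*$ minimise $L_j$. By (4),

$$(1-\eta)L_{\hat\jmath}-(1+\eta)L_{j^*}-r\le\hat\Delta_{\hat\jmath j^*}\le\max_l\hat\Delta_{j^*l}\le2\eta L_{j^*}+r. \qquad\square$$

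**Lemma 3.** *Suppose that Assumption (3) holds. Consider two distributions with $Y=\pm1$, a common design density $f\ge q/2$, and regression functions $m_1,m_2$ bounded by $1/2$. If $w=(m_1-m_2)f$ has spectrum in $|t|\ge S\ge1$, then the $\chi^2$ divergence between the two distributions of $(Y,W)$ is at most*

$$C\rho(S-1)^{-2}\int(1+x^2)w(x)^2dx .$$

*Proof.* The density of $(Y,W)$ at $(y,x)$ is $\frac12\{(1+ym_i)f\}*f_\epsilon(x)$. This is at least $\frac18q*f_\epsilon(x)\ge c/(1+x^2)$. By Plancherel's identity, the divergence is at most

$$C\int(1+x^2)(w*f_\epsilon)^2dx\le C\int\big\{|w^{\rm ft}\varphi|^2+|(w^{\rm ft}\varphi)'|^2\big\}dt .$$

Apply Assumption (3) on $|t|\ge S$ and use Plancherel's identity again. □

**Lemma 4.** *Suppose that Assumptions (3) and (4) hold. Let $\mathcal I$ be a set of indices greater than $k$, and let $\xi^\circ$ be $\xi$ with the coordinates in $\mathcal I$ replaced by zero. For any event $\mathcal A$ determined by $\xi$ and at most $2N$ observations,*

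$$E_\xi[P_\xi(\mathcal A)]\le\exp\Big(CN\sigma_k^{-2}\sum_{i\in\mathcal I}\theta_i^2\Big)\big\{E_\xi[P_{\xi^\circ}(\mathcal A)]\big\}^{1/2}.$$

*Proof.* The function $w=q(a_\xi-a_{\xi^\circ})$ has spectrum in $|t|\ge\pi k+2$. Since $a_\xi-a_{\xi^\circ}$ is periodic and $q\le C/(1+x^2)$, we have $\int(1+x^2)w^2\le C\sum_{i\in\mathcal I}\theta_i^2$. By Lemma 3, the one-observation $\chi^2$ divergence of $Q_\xi$ from $Q_{\xi^\circ}$ is at most $C\sigma_k^{-2}\sum_{i\in\mathcal I}\theta_i^2$.

By joint convexity of the divergence, the same bound holds for the mixtures (5). The Cauchy-Schwarz inequality gives $P_\xi(\mathcal A)\le(1+\chi^2)^NP_{\xi^\circ}(\mathcal A)^{1/2}$. Average over $\xi$ and apply Jensen's inequality. □
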